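# Dynamic Pricing and Demand Learning on a Large Network of Products: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products for $T$ periods under a linear demand model with an unknown price-sensitivity matrix. When each demand depends on $k$ other prices, the main theorem of Keskin, Simchi-Levi and Talwai (2021) gives regret $\tilde O(N\sqrt{kT})$. We determine the minimax regret up to logarithmic factors. Suppose that own-price effects are arbitrary and that, apart from $s$ exceptional links, each demand depends on at most $k$ other prices, all at unknown locations. For $s+k\ge1$, the minimax regret is of order
$$\min\Big\{T,\ N\sqrt T,\ \sqrt{(s+k\sqrt N)\,NT}\Big\}.$$
With boundedly many links per product, the rate is thus $N^{3/4}\sqrt T$. The upper bound holds on every compact price set and does not require concave revenue. We also show that $N\sqrt T$ is the exact rate under off-diagonal sparsity, and that spectral sparsity permits regret polylogarithmic in $N$.

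## 1. Introduction

A seller who does not know how demand responds to prices must experiment, and experiments cost revenue. With $N$ products there are $N^2$ price effects to learn. Two features work in the seller's favor: every period produces $N$ sales figures, and each product usually competes with only a few others.

This paper measures what these features are worth. Beyond $N$ links, the total number of links does not affect the worst-case regret. The number of links per product continues to matter until it reaches $\sqrt N$.

### 1.1 Related Work

Keskin and Zeevi (2014) and den Boer (2014) study multi-product pricing with demand learning, with emphasis on the horizon. Mueller et al. (2019) treat low-rank demand that changes over time. The closest work is Keskin, Simchi-Levi and Talwai (2021), hereafter KST, whose model we adopt. For a matrix with $s$ nonzero entries, their Theorem 1 gives regret $\tilde O(\sqrt{(s+N)NT})$. They obtain $\tilde O(N\sqrt T)$ under off-diagonal or spectral sparsity. We know of no sharper bounds stated for this model.

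For linear bandits, the rate $N\sqrt T$ and its sparse analogue $\sqrt{sNT}$ are well known (Rusmevichientong and Tsitsiklis 2010, Abbasi-Yadkori et al. 2012, Hao et al. 2021). A bound of $\tilde O(N\sqrt T)$ for pricing can also be derived from standard operator-norm confidence sets, such as those of Kakade et al. (2020). Our main task is to go below this level when the matrix has $N$ or more nonzero entries. Wang et al. (2026) study row-sparse linear interference in treatment targeting, where the total outcome is linear in the action. Revenue is a possibly indefinite quadratic, so the relevant combination of rows is itself unknown.

Our analysis starts from the information-theoretic study of Thompson sampling by Russo and Van Roy (2016). It removes the prior by minimax duality, as in Bubeck et al. (2015), and rounds observations to binary values, as in Agrawal and Goyal (2012). Conditioning on a few sampled rows is inspired by the pinning lemma (Montanari 2008, Raghavendra and Tan 2012) and by Maurey's sampling argument (Pisier 1981). The lower bound combines the $\sqrt N$ threshold of sparse signal detection (Baraud 2002, Collier et al. 2017) with a budget argument in the spirit of Arias-Castro et al. (2013).

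### 1.2 Overview of Main Contributions

The table omits logarithmic factors and the trivial bound $T$.

| Network | KST | This paper | Matching lower bound |
|---|---|---|---|
| $k\le\sqrt N$ links per product | $N\sqrt{kT}$ | $N^{3/4}\sqrt{kT}$ | yes |
| $s$ nonzero entries | $\sqrt{(s+N)NT}$ | $\sqrt{\min(s,N)NT}$ | yes |
| unrestricted | $N^{3/2}\sqrt T$ | $N\sqrt T$ | yes |
| off-diagonal sparsity | $N\sqrt T$ | $N\sqrt T$ | yes |
| spectral sparsity | $N\sqrt T$ | $\sqrt T$ | not claimed |

The first row is the principal contribution, and it rests on two ideas. First, the policy withholds part of its data and reads it one product at a time. This lets an information budget control posterior second moments as well as means. Second, a chaining argument over sampled rows converts that control into a bound on the revenue loss.

## 2. Model and Preliminaries

There are $N\ge2$ products. In period $t$ the seller charges $p_t$ from a compact set $\mathcal P\subset L\mathbb B_N$, where $\mathbb B_N$ is the Euclidean unit ball. Demand is $d_0+D_t$, where
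$$D_t=\Theta p_t+\epsilon_t .$$
The vector $d_0\in\mathbb R^N$ is known. The matrix $\Theta$ is unknown and has operator norm $\|\Theta\|\le K$.

The shocks $\epsilon_{t,i}$ are independent and centered. Their unknown laws do not depend on $t$, and $\mathbb E|\epsilon_{t,i}|^j\le \frac12 j!\,\sigma^2Q^{j-2}$ for $j\ge2$. The constants $K,\sigma,Q$ are known, and we put $R=KL+\sigma+Q$.

Expected revenue is $r_\Theta(p)=p^\top(d_0+\Theta p)$. The regret of a policy, which may be randomized, is
$$\Delta_T=\sum_{t=1}^T\Big(\max_{p\in\mathcal P}r_\Theta(p)-r_\Theta(p_t)\Big).$$
KST consider the case $\mathcal P=L\mathbb B_N$.

### 2.1 $L_0$ and Degree Sparsity

A *link* is a nonzero off-diagonal entry of $\Theta$. Let $k_i$ be the number of links in row $i$. For integers $s,k\ge0$ with $s+k\ge1$, define
$$\mathcal C(s,k)=\Big\{\Theta:\ \|\Theta\|\le K,\ \sum_i(k_i-k)_+\le s\Big\},\qquad \chi=\min\{N,\ s+k\sqrt N\}.$$
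The seller knows $s$ and $k$ but not where the links are. The $L_0$ class of KST, with at most $s$ nonzero entries, lies in $\mathcal C(s,0)$. The class $\mathcal C(0,N)$ imposes no sparsity.

### 2.2 Off-Diagonal and Spectral Sparsity

Under off-diagonal sparsity, $|\Theta_{ij}|\le C_0/N$ for $i\ne j$, where $C_0>0$.

Under spectral sparsity, $\Theta_{ij}=\kappa^*(g_i-g_j)$ for known product features $g_i$. Let $(\mu_l,e_l)$ be the Mercer eigenpairs of a known kernel, with $\mu_l$ decaying exponentially. Let $\mathcal H^\gamma$ be the space of functions $\sum_l a_l\mu_l^{\gamma/2}e_l$, with norm $\|a\|_2$. The assumptions are that $\|\kappa^*\|_{\mathcal H^\alpha}\le B_0$ and that $\sup|f|\le M_0\|f\|_{\mathcal H^\beta}$ on $\mathcal H^\beta$, for some $\beta<\alpha$. We treat these constants as known.

### 2.3 A Finite Model

Fix $T$, and let $\Lambda=\log(2NT)$ and $\zeta=(2NT)^{-3}$. In the upper-bound arguments we measure prices in units of $L$ and demands in units of $12R\Lambda$. Then $\mathcal P\subset\mathbb B_N$ and $\|\Theta\|\le1/2$. All stated bounds on $\Delta_T$ are in the original units.

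A finite set $\mathcal M$ of matrices of norm at most one *covers* a class if every member of the class is within $\zeta$ of $\mathcal M$ in operator norm.

Write $\mathcal P$ as a union of at most $(5/\zeta)^N$ closed sets of diameter at most $\zeta$, and select a maximizer of $d_0^\top p$ in each. For $\Theta\in\mathcal M$, let $u=u(\Theta)$ be a best selected price. Its revenue is within $2\zeta$ of the optimum.

In the *finite model*, $\Theta\in\mathcal M$ and prices are restricted to $u(\mathcal M)$. Charging $p$ returns a vector $y\in\{-1,1\}^N$ of independent signs with mean $\Theta p$. Regret is measured against $u(\Theta)$. The one-period regret of $u(\Theta')$ lies between $0$ and $2\|\Theta-\Theta'\|\le4$.

### 2.4 Thompson Sampling with Delayed Inspection

Fix a prior on $\mathcal M$. The following policy for the finite model keeps a *record* of its random choices and of the signs it has read. All posteriors are conditional on the record only. Let $\ell$ be the least odd integer with $e^{-\ell/8}\le\zeta$. There is one epoch for each $n=1,2,4,\dots$ with $n<2T$.

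1. *Reserve.* Draw $q_1,\dots,q_n$ independently from the posterior law of $u$, and charge each once. The $i$th sign produced by $q_j$ is placed, unread, in a store $(i,j)$. If a sign is later requested from an empty store $(i,j)$, charge $q_j$ again and store its $N$ signs in the same way.

2. *Steps.* Let $h$ range over $\{1,2,4,\dots,n\}$, and put $Z=n+N\sum_hh$. Draw $\tau$ uniformly from $\{0,\dots,Z-1\}$ and perform $\tau$ steps, whose types are chosen independently as follows.
   - With probability $n/Z$, make a *sale*. Draw a price from the current posterior law of $u$, charge it, and read all $N$ signs.
   - With probability $h/Z$ for each pair $(i,h)$, *inspect row $i$ at scale $h$*. An inspection consists of $2(\ell+1)$ independent passes. In a pass, each $j\le n$ is selected independently with probability $1/h$, and one unread sign is read from each selected store $(i,j)$.

The stores are discarded when the epoch ends. Given $\Theta$ and the record, unread signs are independent and have their original means.

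**Remark (Notation).** $C$ and $c$ denote positive absolute constants, and $H$ denotes entropy. Rows $\Theta_i$ are written as column vectors, and $\|a\|_M^2=a^\top Ma$.

For a fixed epoch, $\mathbb E'$ and $\mathbb P'$ are conditional on the record at its end. Put $\bar\Theta=\mathbb E'\Theta$, and let $q$ be an independent copy of $u$ under $\mathbb P'$.

A *label* is a finite-valued random variable $A$ generated from $\Theta$ using randomness independent of the policy and the data. We set $D_A=\mathbb E'[\Theta\mid A]-\bar\Theta$. The mutual information under $\mathbb P'$ between $A$ and the outcome of one further sale is $I_0(A)$. The corresponding quantity for one further inspection is $I_{i,h}(A)$.

## 3. Analysis

The expected regret of a posterior sample at the end of epoch $n$ is
$$\delta_n=\mathbb E[r_\Theta(u)-r_\Theta(q)]=\mathbb E\big[u^\top(\Theta-\bar\Theta)u\big].\tag{1}$$
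Our first lemma reduces the problem to bounding this quantity. The longer proofs are in Section 5.

**Lemma 1.** *Suppose that $\mathcal M$ covers a class, and that $\delta_n\le\rho/\sqrt n$ for every prior and every epoch, where $\rho\ge1$. Then some policy satisfies*
$$\mathbb E\Delta_T\le CLR\Lambda^3\rho\sqrt T$$
*for all matrices in the class and all admissible shock laws. For each $\varepsilon\in(0,1)$, some policy likewise satisfies $\Delta_T\le CLR\log^4(2NT/\varepsilon)\rho\sqrt T$ with probability at least $1-\varepsilon$.*

The next lemma says that revealing a label of small entropy changes the posterior mean only slightly.

**Lemma 2.** *For every label $A$,*
$$\mathbb E\Big[nI_0(A)+\sum_{i,h}hI_{i,h}(A)\Big]\le H(A),\tag{2}$$
$$\mathbb E\|D_Aq\|^2\le \frac{4H(A)}n,\qquad \mathbb E\|D_Au\|\le2\sqrt{\frac{NH(A)}n}.\tag{3}$$

Inspections give a similar statement for second moments. Let $P=[q_1,\dots,q_n]$ and $\Gamma=\mathbb E'[(\Theta-\bar\Theta)^\top(\Theta-\bar\Theta)]\preceq I$. For a constant $\omega\ge2$, define
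$$W=\big(I+P^\top\Gamma P/\omega\big)^{-1/2},\qquad E=(\Theta-\bar\Theta)PW,\qquad \Sigma=E^\top E.\tag{4}$$

**Lemma 3.** *For every label $A$,*
$$\mathbb E\,\big\|\mathbb E'[\Sigma\mid A]\big\|_{\rm Fro}\le C\Big(\omega\sqrt N+\sqrt{NH(A)}+H(A)\Big).$$

### 3.1 Analysis of $L_0$ and Degree Sparsity

We cover $\mathcal C(s,k)$ by rounding every entry toward zero to a multiple of $\zeta/N$. This creates no new links.

**Lemma 4.** *For this cover and every prior, $\delta_n\le C\Lambda\sqrt{\chi N/n}$.*

**Theorem 1.** *For every compact $\mathcal P\subset L\mathbb B_N$, every $d_0$ and every $T$, there is a policy with*
$$\sup_{\Theta\in\mathcal C(s,k)}\mathbb E\Delta_T\le CLR\log^4(2NT)\sqrt{NT\min\{N,\ s+k\sqrt N\}}.$$
*For every $\varepsilon\in(0,1)$, there is also a policy that does not know the horizon and has the following property. For each $\Theta\in\mathcal C(s,k)$, with probability at least $1-\varepsilon$,*
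$$\Delta_T\le CLR\log^5(2NT/\varepsilon)\sqrt{\chi NT}\quad\text{for all }T\ge1.$$

*Proof.* The first claim follows from Lemmas 1 and 4. For the second, restart the high-probability policy on blocks of length $2^j$, $j\ge0$, with failure probability $\varepsilon2^{-j-1}$, and sum over blocks. ∎

KST motivate their theorem by a random network with edge probability $(\log N)/N$. Its degrees are $O(\log N)$ with high probability, so Theorem 1 lowers their guarantee from $\tilde O(N\sqrt T)$ to $\tilde O(N^{3/4}\sqrt T)$.

For the lower bound we hide $h$ *hubs* in the network. The price of a hub slightly raises the demand for $b$ products drawn from a pool of $m$.

**Lemma 5.** *Let $\mathcal P=L\mathbb B_N$, and let the shocks be $\mathcal N(0,\sigma^2)$. Let $m,b,h$ and $k_0=2hb/m$ be positive integers with $\sqrt m\le b\le m\le N/2$ and $h\le N/4$. For every $T$, there are $d_0\in(0,\infty)^N$ and a prior on nonnegative matrices $G$ with zero diagonal such that:*

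1. *$\|G\|\le K/2$, and $G$ has $hb$ links, at most $k_0$ per row, each at most $K\sqrt m/(b\sqrt{8h})$;*
2. *for $\Theta=G-\mu I$ with either $\mu=0$ or $\mu=K/2$, every policy has Bayesian regret at least $c\min\{KL^2T,\ \sigma L\sqrt{hNT}\}$.*

**Theorem 2.** *Let $N\ge8$ and $\mathcal P=L\mathbb B_N$, and let the shocks be $\mathcal N(0,\sigma^2)$. For every $T$ there is $d_0\in(0,\infty)^N$ such that every policy satisfies*
$$\sup_{\Theta\in\mathcal C(s,k)}\mathbb E\Delta_T\ge c\min\big\{KL^2T,\ \sigma L\sqrt{\chi NT}\big\}.$$
*This remains true for matrices with negative diagonal, nonnegative cross effects and concave revenue. For $k=0$, it also remains true for matrices with at most $s$ nonzero entries in total.*

*Proof.* If $s\ge k\sqrt N$, apply Lemma 5 with $m=b=1$ and $h=\min\{s,\lfloor N/4\rfloor\}$. Otherwise take $b=2\lfloor\sqrt{N/8}\rfloor$, $m=b^2$ and $h=b\min\{k,b\}/2$, so that $k_0\le k$. In both cases $h\ge c\chi$. The last two claims use $\mu=K/2$ and $\mu=0$, respectively. ∎

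Always charging a maximizer of $d_0^\top p$ gives $\Delta_T\le2KL^2T$. For fixed $K,L,\sigma,Q$, Theorems 1 and 2 therefore identify the minimax rate for all $s$, $k$ and $T$.

### 3.2 Analysis of Off-Diagonal Sparsity

KST argue that $N\sqrt T$ is necessary by adding $N$ single-product lower bounds. That argument needs price vectors of norm of order $\sqrt N$. For fixed $L$, Theorem 1 shows that diagonal matrices cost only $\tilde O(\sqrt{NT})$. The rate they state is nevertheless correct, because of the cross effects.

**Theorem 3.** *In the setting of Theorem 2, with $K,L,\sigma,C_0$ fixed, the worst-case minimax regret under off-diagonal sparsity is of order $\min\{T,N\sqrt T\}$ up to logarithmic factors.*

*Proof.* The upper bound is Theorem 1 with $k=N$. For the lower bound, use Lemma 5 with $b=m=\lfloor N/2\rfloor$ and $h=\lfloor N/4\rfloor$, and with $K'=\min\{K,C_0/2\}$ in place of $K$. Every link is then at most $2K'/N$. ∎

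### 3.3 Analysis of Spectral Sparsity

Here the class is nearly contained in a space of dimension $O(\Lambda)$, and the usual linear-bandit argument removes the factor $N$.

**Theorem 4.** *Under spectral sparsity, some policy has $\mathbb E\Delta_T\le C'\sqrt T\log^5(2NT)$, where $C'$ does not depend on $N$ or $T$.*

## 4. Discussion

Because Theorem 1 allows any compact price set, it also covers an unknown intercept, which KST leave open. Suppose that $\|d_0\|\le KL$. Add a product with price fixed at $L$ and demand zero, and append $d_0/L$ to $\Theta$ as a new column. Theorem 1 then applies with parameters $N+1$, $k+1$, $2K$ and $\sqrt2L$.

Our policies are obtained by solving a finite but very large zero-sum game, and we do not claim computational efficiency. We have not optimized the logarithmic factors or the dependence on $K$. The lower bounds concern the ball and a worst-case intercept, so particular price sets may be easier. It also remains to find the rate when the number of links in each column is bounded as well.

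## 5. Proofs

We use two standard inequalities. For probability measures $\nu,\nu'$ and a function $f$,
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f,\tag{5}$$
$$(\mathbb E_\nu f-\mathbb E_{\nu'}f)^2\le2(\mathbb E_\nu f^2+\mathbb E_{\nu'}f^2)\,\mathrm{KL}(\nu\|\nu').\tag{6}$$
The first is the Donsker–Varadhan inequality. The second follows from Cauchy–Schwarz and $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu\|\nu')$.

We also use the median trick. If $b$ is odd and each of $b$ independent variables lies in an interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-b/8}$.

### Proof of Lemma 1

*Bayesian regret.* Fix an epoch and imagine that all $Z$ steps are performed. Let $X_{ij}$ be the number of signs requested from store $(i,j)$, divided by $2(\ell+1)$. It is a sum of independent $[0,1]$-valued variables with total mean $1+\log_2n$. Hence $\mathbb Ee^{X_{ij}}\le e^{2(1+\log_2n)}$, and so $\mathbb E\max_iX_{ij}\le C\Lambda$.

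The price $q_j$ is therefore charged at most $C\Lambda^2$ times in expectation. The number of charges depends only on $\tau$, the step types and the selections, so it is independent of $(\Theta,q_j)$. Each charge has expected regret $\delta_{n/2}$, where $\delta_{1/2}\le4$ denotes the regret of a prior sample.

Since $\tau$ is uniform, the sales in all $Z$ steps have total expected regret $n\delta_n$. Regret is nonnegative, so stopping after $\tau$ steps can only reduce this.

The last epoch alone lasts at least $T$ periods. Summing over epochs, the Bayesian regret in the first $T$ periods is at most $C\Lambda^2\rho\sqrt T$.

*Removing the prior.* The finite model has finitely many matrices and finitely many deterministic $T$-period policies. By von Neumann's minimax theorem, one randomized policy satisfies the same bound for every member of $\mathcal M$.

*Returning to the original model.* Replace $D_{t,i}$ by a random sign whose mean is $D_{t,i}$ clipped to $[-1,1]$, and give these signs to the policy. In the rescaled units the moment condition yields $\mathbb Ee^{6\Lambda|\epsilon_{t,i}|}\le2$. Clipping thus changes the mean by at most $\mathbb E(|\epsilon_{t,i}|-\frac12)_+\le\zeta$.

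Let $\Theta^\circ\in\mathcal M$ be within $\zeta$ of $\Theta$. The signs are conditionally independent, with means within $2\zeta$ of those in the finite model for $\Theta^\circ$. The two histories are therefore within $NT\zeta$ in total variation. One-period regrets in the two models differ by at most $4\zeta$. The expected regret in the original model is consequently at most $B=C\Lambda^2\rho\sqrt T$. Multiplying by the revenue unit $12LR\Lambda$ proves the first claim.

*High probability.* Run $m=\lceil\log_2(2/\varepsilon)\rceil$ independent copies in rounds, giving each surviving copy one period per round. For the analysis, let each copy continue for $T$ periods on its own shock sequence.

The *score* of a copy is the sum of $p^\top(d_0+y)$ over its periods. Let $\gamma=1+\sqrt{2T\log(4mT/\varepsilon)}$. Each $p^\top y$ is conditionally sub-Gaussian with variance proxy one. Thus, with probability at least $1-\varepsilon/2$, all scores stay within $\gamma$ of the corresponding sums of $r_\Theta(p)$.

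After each round, discard any copy that trails the best surviving score by more than $2B+2\gamma$. By Markov's inequality, with probability at least $1-\varepsilon/2$ some copy has total regret at most $2B$. On both events this copy is never discarded, so any copy that survives a round has regret at most $4B+4\gamma$ so far. One more period costs at most $5$. The total regret is at most $m(4B+4\gamma+5)$. ∎

### Proof of Lemma 2

Imagine again that all $Z$ steps are performed. By the chain rule, the information they give about $A$ sums to at most $H(A)$. Step types are independent of $A$ and of the past, and $\tau$ is uniform and independent. This sum is therefore the left side of (2).

Condition on the record and on $q$. Applying Hoeffding's lemma first to the signs and then to $\langle a,\Theta q\rangle\in[-\|a\|,\|a\|]$ gives
$$\mathbb E'\big[e^{\langle a,y-\bar\Theta q\rangle}\mid q\big]\le e^{\|a\|^2}\quad\text{for all }a.$$
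For each value of $A$, use (5) with $a=D_Aq/2$. Averaging gives $I_0(A)\ge\frac14\mathbb E'\|D_Aq\|^2$, and (2) yields the first part of (3).

Next, let $D$ be a random matrix and $x\in\mathbb R^d$ a random vector. Let $x'$ be a copy of $x$ independent of $D$, and put $M=\mathbb E'xx^\top$. Then $\|Dx\|\le\|DM^{1/2}\|_{\rm Fro}\|x\|_{M^\dagger}$ almost surely, and Cauchy–Schwarz gives
$$\mathbb E'\|Dx\|\le\sqrt{d\,\mathbb E'\|Dx'\|^2}.\tag{7}$$
Taking $D=D_A$ and $x=u$ proves the second part of (3). ∎

### Proof of Lemma 3

Fix the record. Let $F$ be $\mathbb E'[\Sigma\mid A]$ divided by its Frobenius norm, or zero if that norm vanishes. It is a positive semidefinite function of $A$. Put $z_i=E_i^\top FE_i\in[0,4n]$, so that
$$\mathbb E'\big\|\mathbb E'[\Sigma\mid A]\big\|_{\rm Fro}=\sum_i\mathbb E'z_i.$$

Let $\tilde{\mathbb P}$ be the law under which $A$ keeps its posterior marginal but is independent of $\Theta$ and of the inspection outcome. The divergence between the laws of $(A,\text{outcome})$ under $\mathbb P'$ and $\tilde{\mathbb P}$ is $I_{i,h}=I_{i,h}(A)$. By (4), $\mathbb E'\Sigma\preceq\omega I$, and this matrix has rank at most $N$. Hence
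$$\sum_i\tilde{\mathbb E}z_i=\langle\mathbb E'F,\mathbb E'\Sigma\rangle\le\omega\sqrt N.\tag{8}$$
We compare the two expectations of $z=z_i$ for a fixed row $i$.

*An estimator of $z$.* From one pass at scale $h$, form the vector whose $j$th coordinate is $h(y_j-\bar\Theta_i^\top q_j)$ if a sign $y_j$ was read from store $(i,j)$, and zero otherwise. Multiply it by $W$ to obtain $Y$. Given $(\Theta,A)$, under either law, $Y$ has mean $E_i$ and covariance at most $4hI$.

For two independent passes, $U=Y^\top FY'$ has conditional mean $z$. Its conditional variance is at most
$$8h\|FE_i\|^2+16h^2\|F\|_{\rm Fro}^2\le8hz+16h^2.$$
Twice the standard deviation is thus at most $z/2+24h$.

An inspection supplies $\ell+1$ conditionally independent copies $U_0,\dots,U_\ell$. Let $\hat z$ be the median of $U_1,\dots,U_\ell$. By Chebyshev's inequality and the median trick,
$$|\hat z-z|\le z/2+24h\tag{9}$$
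except with conditional probability $\zeta$.

*Large values of $z$.* When (9) holds, $z>100h$ implies $\hat z>26h$, and $\hat z>26h$ implies $z>h$. Applying (5) to the indicator of $\{\hat z>26h\}$ gives
$$\mathbb P'(z>100h)\le I_{i,h}+2\tilde{\mathbb P}(z>h)+3\zeta.$$
We have $z\mathbf 1\{z>100\}\le\sum_h200h\,\mathbf 1\{z>100h\}$ and $\sum_hh\,\mathbf 1\{z>h\}\le2z$. Therefore
$$\mathbb E'[z\mathbf 1\{z>100\}]\le200\sum_hhI_{i,h}+800\,\tilde{\mathbb E}z+1200n\zeta.\tag{10}$$

*Small values of $z$.* At scale $h=1$, put $\psi=U_0\mathbf 1\{\hat z\le174\}$. By (9) and the independence of $U_0$ and $\hat z$, its conditional mean lies between $\frac12z\mathbf 1\{z\le100\}$ and $z$.

Its conditional second moment is at most $400^2$ when $z\le396$. When $z>396$, it is at most $(4n+4)^2\zeta\le C$. Thus (6) gives
$$\mathbb E'[z\mathbf 1\{z\le100\}]\le2\mathbb E'\psi\le2\tilde{\mathbb E}z+C\sqrt{I_{i,1}}.\tag{11}$$

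Add (10) and (11), sum over $i$, and average over the record. By (2), $\sum_{i,h}h\,\mathbb EI_{i,h}\le H(A)$ and $\sum_i\mathbb E\sqrt{I_{i,1}}\le\sqrt{NH(A)}$. Together with (8) and $Nn\zeta\le1$, this proves the lemma. ∎

### Proof of Lemma 4

The position and value of a rounded entry take at most $e^{C\Lambda}$ values, and $H(u)\le CN\Lambda$. There are three cases.

**Case 1: $\chi=N$.** By (1) and (3), $\delta_n=\mathbb E[u^\top D_uu]\le2\sqrt{NH(u)/n}$, which suffices.

**Case 2: $\chi<N$ and $k=0$.** Let $A^\circ$ be the off-diagonal part of $\Theta$. Then $\Theta-\bar\Theta=D_{A^\circ}+\mathrm{diag}(e)$ for a vector $e$ with $\mathbb E'[e\mid A^\circ]=0$.

Given $\Theta$, draw an index $j$ that equals $i$ with probability $u_i^2$ and equals $0$ with the remaining probability. Let $A=(A^\circ,j)$ and $m=\mathbb E'[e\mid A]$, with the convention $e_0=m_0=0$. For $i\ge1$, put $\pi_i=\mathbb P'(j=i)=\mathbb E'q_i^2$. Then
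$$\mathbb E'\sum_iu_i^2e_i=\mathbb E'm_j\le\Big(\mathbb E'\frac{\mathbf 1\{j\ne0\}}{\pi_j}\Big)^{1/2}\Big(\mathbb E'\sum_i\pi_im_i^2\Big)^{1/2}\le\sqrt{N\,\mathbb E'\|\mathrm{diag}(m)q\|^2}.$$
Since $D_A=D_{A^\circ}+\mathrm{diag}(m)$ and $\mathbb E'[m\mid A^\circ]=0$, the last expectation is at most $\mathbb E'\|D_Aq\|^2$. Both labels have entropy at most $Cs\Lambda$. Hence (3) gives $\delta_n\le C\sqrt{sN\Lambda/n}$.

**Case 3: $\chi<N$ and $k\ge1$.** Here $s<N$ and $k^2<N$. Call row $i$ *light* if $k_i\le2k$, and *heavy* otherwise. There are at most $s$ heavy rows, and they contain at most $2s$ links.

Round the coordinates of $u$ toward zero to multiples of $\zeta/N$. Write the result as $v+v^\circ$, where $v$ is supported on the light rows and $v^\circ$ on the heavy rows.

Take $\omega=C_1k\Lambda$ in (4), with $C_1\ge2$ large enough that two conditions hold:

- The triple $(i,v_i,\Theta_i)$ for a light row takes at most $e^\omega-1$ values.
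- $H(\Theta)\le N\omega$. This is possible because $\Theta$ has at most $3Nk$ nonzero entries.

*Step 1: decomposition.* Let $A^\circ$ list $v^\circ$ and the heavy rows with their indices. Then $H(A^\circ)\le Cs\Lambda$. The vector $(\Theta-\bar\Theta)^\top v^\circ$ is determined by $A^\circ$ and the record, so it equals $D_{A^\circ}^\top v^\circ$.

Put $V=I+PP^\top$, $x=P^\top V^{-1}u$ and $\xi=W^{-1}x$. Then
$$u=Px+V^{-1}u,\qquad \|x\|^2+\|V^{-1}u\|^2=u^\top V^{-1}u.$$
Using $\|\Theta-\bar\Theta\|\le2$, we obtain
$$u^\top(\Theta-\bar\Theta)u\le2\zeta+\|D_{A^\circ}u\|+2\|V^{-1}u\|+\langle E^\top v,\xi\rangle.\tag{12}$$

*Step 2: the size of $\xi$.* The vectors $u,q_1,\dots,q_n$ are exchangeable, and $V+uu^\top\preceq2V$. Hence
$$\mathbb E[u^\top V^{-1}u]\le2\,\mathbb E[u^\top(V+uu^\top)^{-1}u]\le2N/n.\tag{13}$$
Since $\Gamma\preceq I$ and $\omega\ge2$,
$$\|\xi\|^2=\|x\|^2+\|Px\|_\Gamma^2/\omega\le u^\top V^{-1}u+2\|u\|_\Gamma^2/\omega.$$
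By (3), $\mathbb E\|u\|_\Gamma^2=\mathbb E\|D_\Theta q\|^2\le4N\omega/n$. Therefore
$$\mathbb E\|\xi\|^2\le10N/n.\tag{14}$$

*Step 3: sampled rows.* Given $\Theta$, a *sample* equals $(i,v_i,\Theta_i)$ with probability $v_i^2$, and is blank with the remaining probability. Let $J$ be the least integer with $2^Jk^2\ge N$. Let $b$ be the least odd integer above $C_2\omega$, for a large constant $C_2$.

Draw $b$ groups of $2^J$ independent samples. For $0\le l\le J$, let $A_l$ consist of the first $2^l$ samples of every group. Put $A_{J+1}=(A_J,u)$. The sampling does not involve the record, so these are labels. As $H(u)\le C2^Jk^2\Lambda$,
$$H(A_l)\le C2^l\omega^2\qquad(0\le l\le J+1).\tag{15}$$

Define $\Sigma_l=\mathbb E'[\Sigma\mid A_l]$ and $w=\mathbb E'[E^\top v\mid A_{J+1}]$. Given the record, $\xi$ is a function of $u$. Thus
$$\mathbb E\langle E^\top v,\xi\rangle=\mathbb E\langle w,\xi\rangle\le\sqrt{\mathbb E\|w\|^2\,\mathbb E\|\xi\|^2}.\tag{16}$$

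*Step 4: chaining.* Fix the record, and let $\mathcal D$ be the set of possible values of $E_i$ over light rows $i$. It has at most $e^\omega$ elements, each of norm at most $2\sqrt n$. For $a\in\mathcal D$, put $f(a)=\langle a,E^\top v\rangle$.

Associate the vector $X=E_i/v_i$ with a sample $(i,v_i,\Theta_i)$, and $X=0$ with a blank. This vector is determined by the sample and the record. Given $\Theta$, the variable $\langle a,X\rangle$ has mean $f(a)$ and second moment at most $\|a\|_\Sigma^2$.

For $0\le l\le J$, average $\langle a,X\rangle$ over the first $2^l$ samples of each group, and let $f_l(a)$ be the median of these $b$ averages. Set $f_{-1}=0$, and note that $|f(a)|\le\|a\|_\Sigma$. Chebyshev's inequality, the median trick and a union bound give
$$|f_l(a)-f(a)|\le2^{1-l/2}\|a\|_\Sigma+B\mathbf 1_{\mathcal B}\qquad(a\in\mathcal D,\ -1\le l\le J).\tag{17}$$
Here $B=8nN/\zeta$ is a deterministic bound on the left side, and the event $\mathcal B$ has $\mathbb P'(\mathcal B)\le(J+1)e^{\omega-b/8}$. We choose $C_2$ so that $2B\sqrt N(J+2)\,\mathbb P'(\mathcal B)\le1$.

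Put $f_{J+1}(a)=\langle a,w\rangle=\mathbb E'[f(a)\mid A_{J+1}]$. We claim that, for $a\in\mathcal D$ and $0\le l\le J+1$,
$$|f_l(a)-f_{l-1}(a)|\le5\cdot2^{-l/2}\|a\|_{\Sigma_l}+2B\,\mathbb P'(\mathcal B\mid A_l).\tag{18}$$
For $l\le J$, add (17) at levels $l$ and $l-1$. The left side of (18) is a function of $A_l$, so we may condition on $A_l$ and use $\mathbb E'[\|a\|_\Sigma\mid A_l]\le\|a\|_{\Sigma_l}$. For $l=J+1$, condition (17) at level $J$ on $A_{J+1}$.

Now $\mathbb E'\|w\|^2=\mathbb E'\sum_iv_if_{J+1}(E_i)$, and $E_i\in\mathcal D$ whenever $v_i\ne0$. By Cauchy–Schwarz and conditional Jensen,
$$\mathbb E'\sum_i|v_i|\,\|E_i\|_{\Sigma_l}\le\mathbb E'\sqrt{\langle\Sigma,\Sigma_l\rangle}\le\mathbb E'\|\Sigma_l\|_{\rm Fro}.$$
Telescoping (18), and then applying Lemma 3 and (15), gives
$$\mathbb E\|w\|^2\le1+5\sum_{l=0}^{J+1}2^{-l/2}\,\mathbb E\|\Sigma_l\|_{\rm Fro}\le C\sum_{l=0}^{J+1}\big(\omega\sqrt N+2^{l/2}\omega^2\big)\le C\Lambda^2k\sqrt N.$$
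The last step uses $J\le C\Lambda$ and $2^{J/2}\le\sqrt{2N}/k$.

Finally, take expectations in (12) and use (3), (13), (14) and (16). This yields $\delta_n\le C\Lambda\sqrt{(s+k\sqrt N)N/n}$. ∎

### Proof of Lemma 5

The notation of this proof is local. By rescaling prices we may assume $L=1$.

*The prior.* Call products $1,\dots,m$ the pool. From the other products, form $h$ disjoint blocks of even size $w=2\lfloor N/(4h)\rfloor$. Note that $N/4\le hw\le N/2$. Choose one hub uniformly and independently in each block.

Independently, choose $(F_1,\dots,F_h)$ uniformly among the tuples of $b$-subsets of the pool in which no product appears more than $k_0$ times. Assigning products cyclically shows that such tuples exist. The column of the $l$th hub equals $\eta$ on $F_l$, and all other entries of $G$ vanish. Here
$$\alpha^2=\min\Big\{\frac{K^2}{8h},\ K\sigma\sqrt{\frac wT}\Big\},\qquad \eta=\frac{\alpha\sqrt m}b\le\alpha.$$
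Bounding the norm by row and column sums gives $\|G\|\le\eta\sqrt{k_0b}=\alpha\sqrt{2h}\le K/2$. This proves claim 1.

*The optimal price.* Let $d_0$ equal $4K/\sqrt m$ on the pool and a small $\nu>0$ elsewhere, so that $4K\le\|d_0\|\le5K$. Put $S=(G+G^\top)/2$. By continuity, $p^*=\frac12(\lambda I-S)^{-1}d_0$ has norm one for some $\lambda\in[3K/2,3K]$. For $\|p\|\le1$,
$$r_\Theta(p^*)-r_\Theta(p)=\|p-p^*\|_{\lambda I-S}^2+(\lambda-\mu)(1-\|p\|^2)\ge K\|p-p^*\|^2.\tag{19}$$
All terms in the Neumann series for $p^*$ are nonnegative. Thus every hub $j$ satisfies
$$p_j^*\ge \frac{(Sd_0)_j}{2\lambda^2}\ge a:=\frac{\alpha}{9K}.$$
Every other block product has $p_j^*=\nu/(2\lambda)$. We take $\nu$ small enough that this is at most $a/(4\sqrt w)$.

*A costly event.* Fix a block, and condition on the hubs and the sets of all other blocks. Put $\tau=Ta^2/(2w)$. For $j$ in the block, let $t_j$ be the first $t\le T$ with $\sum_{t'\le t}p_{t',j}^2>\tau$, or $\infty$ if there is none.

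Let $\mathcal E_j$ be the event that either $t_j=\infty$, or at least $w/2$ other products $j'$ of the block have $t_{j'}\le t_j$. Sorting the $t_j$ shows that at least $w/2$ of these events occur on every price path.

Suppose that $j$ is the hub and $\mathcal E_j$ occurs. If $t_j=\infty$, then
$$\sum_t(p_{t,j}-p_j^*)^2\ge(a\sqrt T-\sqrt\tau)^2\ge Ta^2/4.$$
Otherwise, the squared prices of the other products in the block sum over time to at least $w\tau/2=Ta^2/4$. The corresponding sum for $p^*$ is at most $Ta^2/16$. In both cases the block contributes at least $Ta^2/16$ to $\sum_t\|p_t-p^*\|^2$.

*The probability of this event.* Let $\mathbb P_j$ be the law of the history when $j$ is the hub, averaged over its set $F$. Let $\mathbb P_0$ be the law when this block has no hub.

The other sets use $(h-1)b$ links, so fewer than $m/2$ pool products already appear $k_0$ times. The set $F$ is uniform among the $b$-subsets of the remaining $m'>m/2$ products.

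Prices are chosen before demands are observed. Hence $\mathcal E_j$ is determined by the policy's randomness and the demands in the periods $t\le T$ with $t<t_j$. On this stopped history, the likelihood ratio of $(j,F)$ with respect to $\mathbb P_0$ is
$$\mathcal L_F=\exp\Big(\sigma^{-2}\sum_{t<t_j}\sum_{i\in F}\big(\eta p_{t,j}\epsilon_{t,i}-\tfrac12\eta^2p_{t,j}^2\big)\Big),$$
where $\epsilon_t$ denotes the shock under $\mathbb P_0$.

The product $\mathcal L_F\mathcal L_{F'}$ is the likelihood ratio of the column $\eta(\mathbf 1_F+\mathbf 1_{F'})$, multiplied by $\exp(\sigma^{-2}\eta^2|F\cap F'|\sum_{t<t_j}p_{t,j}^2)$. That likelihood ratio has mean one, and the sum is at most $\tau$. With $x=\eta^2\tau/\sigma^2$, it follows that
$$\mathbb E_0[\mathcal L_F\mathcal L_{F'}]\le e^{x|F\cap F'|}.$$

Our choice of $\alpha$ ensures $x\le\alpha^2\tau/\sigma^2\le1/162$. Exponential moments of a sum sampled without replacement are at most those with replacement (Hoeffding 1963, Theorem 4). Averaging over independent $F$ and $F'$, the second moment of the mixture likelihood ratio is therefore at most
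$$\exp\Big(\frac{b^2}{m'}(e^x-1)\Big)\le\exp\big(4\alpha^2\tau/\sigma^2\big)\le\frac54.$$
The stopped laws are thus within $1/4$ in total variation, and
$$\frac1w\sum_j\mathbb P_j(\mathcal E_j)\ge\frac1w\sum_j\mathbb P_0(\mathcal E_j)-\frac14\ge\frac14.$$

Summing over blocks and using (19), the Bayesian regret is at least
$$\frac{KhTa^2}{64}\ge c\min\{KT,\ \sigma h\sqrt{wT}\}.$$
Since $hw\ge N/4$, claim 2 follows. ∎

### Proof of Theorem 4

Truncating $\kappa^*$ after $d$ terms changes it by at most $M_0B_0\sup_{l>d}\mu_l^{(\alpha-\beta)/2}$ in the supremum norm. It changes $\Theta$ by at most $N$ times this amount in operator norm. Hence, for some $d=O(\Lambda)$, every rescaled matrix of the class is within $\zeta/2$ of the span $\mathcal V$ of the $d$ known matrices $(e_l(g_i-g_j))_{i,j}$.

Let $\mathcal M$ be a $\zeta/2$-net of the operator-norm unit ball of $\mathcal V$, with $\log|\mathcal M|\le Cd\Lambda$. It covers the class.

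Apply (7) with $x$ the orthogonal projection of $uu^\top$ onto $\mathcal V$, and with $D$ the functional $\langle\Theta-\bar\Theta,\cdot\rangle$. Together with (1) and (3), this gives
$$\delta_n^2\le d\,\mathbb E\big(q^\top D_\Theta q\big)^2\le\frac{4dH(\Theta)}n=O(\Lambda^3/n).$$
Lemma 1 completes the proof. ∎
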